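# A SHORT PROOF OF STRONG CONVERGENCE FOR HYBRID STEEPEST-DESCENT METHODS IN TRIPLE HIERARCHICAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Wen proved that an implicit and an explicit hybrid steepest-descent scheme converge in norm to the solution of a triple hierarchical variational inequality in Hilbert space, provided that the middle-level problem is solvable. For the explicit scheme they also assumed an error bound, bounded iterates and conditions on the parameters. We give a short proof of both theorems by treating the schemes as perturbations of one nonexpansive mapping. Their condition $s_n^{1/2}/t_n\to0$ on the explicit scheme is relaxed to $s_n/t_n\to0$, and boundedness of the iterates is shown to follow from the other hypotheses.

*2010 Mathematics Subject Classification:* 49J40, 47J20, 47H09, 47H10.

*Key words and phrases:* Triple hierarchical variational inequality, Mixed equilibrium problem, Hybrid steepest-descent method, Error bound.

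## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $P_D$ for the metric projection onto a nonempty closed convex set $D$, and $\mathrm{Fix}(T)$ for the fixed point set of a mapping $T$. For $U:H\to H$, put

$$\mathrm{VI}(D,U)=\{z\in D:\langle Uz,p-z\rangle\ge0\ \ \forall p\in D\}=\mathrm{Fix}(P_D(I-U)).$$

Let $f:C\to\mathbf R$ be convex and Fréchet differentiable with an $L$-Lipschitzian gradient, $L>0$, and let $\Gamma$ be its set of minimizers on $C$. Let $\varphi:C\to\mathbf R$ be convex and lower semicontinuous, and let $\Theta:C\times C\to\mathbf R$ satisfy conditions (A1)–(A4) of Section 2. The associated mixed equilibrium problem has the solution set

$$\mathrm{MEP}(\Theta,\varphi)=\{x\in C:\Theta(x,y)+\varphi(y)-\varphi(x)\ge0\ \ \forall y\in C\}.$$

Put $\Omega=\mathrm{MEP}(\Theta,\varphi)\cap\Gamma$. Ceng and Wen [1] studied the following triple hierarchical variational inequality.

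**THVI.** Let $S,V,F:H\to H$, where $S$ is nonexpansive, $V$ is $\rho$-Lipschitzian with $0\le\rho<1$, and $F$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone with $\kappa,\eta>0$. Fix

$$0<\mu<2\eta/\kappa^2,\qquad 0<\gamma\le\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)},$$

and set $A=\mu F-\gamma S$ and $B=\mu F-\gamma V$. Assuming that $\Xi:=\mathrm{VI}(\Omega,A)$ is nonempty, find

$$x^*\in\mathrm{VI}(\Xi,B).\tag{1.1}$$

All of these assumptions are in force for the rest of the paper.

Theorems 3.1 and 3.2 of [1] approximate $x^*$ by an implicit scheme and, under an error bound and further conditions, by an explicit one. These schemes descend from the work of Moudafi and Maingé [2], Xu [3], and Ceng, Ansari and Yao [4]. We reprove both theorems in full, with the same numbering.

The point is to admit the endpoint value $2/L$ of the gradient step. At that value the iteration map becomes a nonexpansive mapping $W_r$ with fixed point set $\Omega$, and both schemes are $O(s)$-perturbations of it. The error bound is transferred to $W_r$ once, with no reference to any sequence. After that, the intermediate points of the algorithm never have to be followed, and a single weak compactness lemma identifies every limit.

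## 2. Preliminaries

The conditions on $\Theta$ are these:

- (A1) $\Theta(x,x)=0$ on $C$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$ on $C\times C$;
- (A3) $\limsup_{\theta\downarrow0}\Theta(x+\theta(z-x),y)\le\Theta(x,y)$ for $x,y,z\in C$;
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

They are inherited by $\Phi(x,y)=\Theta(x,y)+\varphi(y)-\varphi(x)$. By the existence theorem of Blum and Oettli [5] (see [6, Lemma 2.12]), for any bifunction $\Phi$ satisfying (A1)–(A4), any $r>0$ and any $x\in H$, there is $u\in C$ with

$$\Phi(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0\qquad\forall y\in C.\tag{2.1}$$

We write $u=Q_rx$. The additional conditions (A5), (B1) and (B2) of [1] will not be needed. The four lemmas below are known, and we include their proofs.

**Lemma 2.1.** *The resolvent $Q_r:H\to C$ is single-valued and nonexpansive, and $\mathrm{Fix}(Q_r)=\mathrm{MEP}(\Theta,\varphi)$. For $x\in H$, $p\in\mathrm{Fix}(Q_r)$ and $r'>0$,*

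$$\|x-Q_rx\|^2\le\|x-p\|^2-\|Q_rx-p\|^2,\tag{2.2}$$

$$\|Q_rx-Q_{r'}x\|\le\frac{|r-r'|}{r}\,\|x-Q_rx\|.\tag{2.3}$$

*Proof.* Let $u=Q_rx$ and $v=Q_{r'}y$. Test the inequality (2.1) for each of these points at the other point, add, and use (A2):

$$\Big\langle u-v,\ \frac{r'}r(x-u)-(y-v)\Big\rangle\ge0.$$

For $r'=r$ this says $\|u-v\|^2\le\langle u-v,x-y\rangle$, which gives uniqueness, nonexpansiveness and (2.2). For $y=x$ it says $\|u-v\|^2\le(r'/r-1)\langle u-v,x-u\rangle$, which gives (2.3). The fixed point set is read off from (2.1). ■

As in [1], we use the Baillon–Haddad inequality

$$L\langle\nabla f(u)-\nabla f(v),u-v\rangle\ge\|\nabla f(u)-\nabla f(v)\|^2,\qquad u,v\in C.\tag{2.4}$$

**Remark 2.1.** Inequality (2.4) holds for every convex function with $L$-Lipschitzian gradient on an open convex subset of a Hilbert space [7, 8]. For a general $C$, first discard the component of $\nabla f$ orthogonal to $C-C$, which has no effect on $P_C(I-\lambda\nabla f)$. Given a finite set $E$ with $u,v\in E\subset C$, apply the theorem on the relative interior of $\operatorname{conv}E$ and extend it to $\operatorname{conv}E$ by continuity. This gives (2.4) with $\nabla f(u)-\nabla f(v)$ on the right replaced by its projection onto $\operatorname{span}(E-E)$. Now take the supremum over $E$.

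Following the averaged mapping approach [9], define $T_s:C\to H$ for $0\le s<\frac12$ by

$$P_C(I-\lambda\nabla f)=sI+(1-s)T_s,\qquad\lambda=(2-4s)/L.$$

For $s>0$ this is the mapping called $T_\lambda$ in [1]. We also allow $s=0$, for which $T_0=P_C(I-\frac2L\nabla f)$.

**Lemma 2.2.** *Each $T_s$ is nonexpansive, $\mathrm{Fix}(T_s)=\Gamma$, and for $u\in C$,*

$$\|T_su-T_{s'}u\|\le2|s-s'|\Big(\frac4L\|\nabla f(u)\|+\|u-T_{s'}u\|\Big).\tag{2.5}$$

*Proof.* The mapping $R=I-\frac2L\nabla f$ is nonexpansive by (2.4), and so is the reflection $J=2P_C-I$. Since $I-\lambda\nabla f=2sI+(1-2s)R$, we have

$$2(1-s)T_s=(1-2s)R+J\big(2sI+(1-2s)R\big),$$

and the right side is $(2-2s)$-Lipschitzian. The equation $T_su=u$ is equivalent to $u=P_C(u-\lambda\nabla f(u))$, the optimality condition for $f$ on $C$. Finally, with $\lambda'=(2-4s')/L$,

$$(1-s)(T_su-T_{s'}u)=P_C(u-\lambda\nabla f(u))-P_C(u-\lambda'\nabla f(u))+(s-s')(T_{s'}u-u),$$

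which gives (2.5). ■

The next statement is a sequential form of Minty's lemma (see [10]). It is our only use of weak compactness.

**Lemma 2.3.** *Let $D\subset H$ be nonempty, closed and convex, and let $U:H\to H$ be continuous and monotone. Then $E=\mathrm{VI}(D,U)$ is closed and convex. Suppose that $\{y_n\}$ is bounded, $d(y_n,D)\to0$, and*

$$\limsup_{n\to\infty}\langle Up,y_n-p\rangle\le0\qquad\forall p\in D.$$

*Then $\limsup_n\langle U'z,z-y_n\rangle\le0$ whenever $U':H\to H$ and $z\in\mathrm{VI}(E,U')$.*

*Proof.* We have $E=\{q\in D:\langle Up,q-p\rangle\le0\ \forall p\in D\}$. The inclusion $\subset$ follows from monotonicity. For the reverse inclusion, replace $p$ by $q+\theta(p-q)$, divide by $\theta$ and let $\theta\downarrow0$. Thus $E$ is closed and convex, and it contains every weak cluster point of $\{y_n\}$. The last upper limit equals $\langle U'z,z-q\rangle$ for some such cluster point $q$, so it is nonpositive. ■

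**Lemma 2.4** (see [11]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\beta_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\limsup\beta_n\le0$. Then $a_n\to0$.*

*Proof.* For each $\varepsilon>0$ and all large $n$, we have $(a_{n+1}-\varepsilon)_+\le e^{-\alpha_n}(a_n-\varepsilon)_+$. Hence $\limsup a_n\le\varepsilon$. ■

## 3. Main Results

Put $c=\gamma(1-\rho)\in(0,1]$, $A_t=(1-t)A+tB$ and $d(x)=d(x,\Omega)$. For $0\le s<\frac12$, $0\le t\le1$ and $r>0$, define

$$G_{s,t,r}=s\gamma\big(tV+(1-t)S\big)+(I-s\mu F)T_sQ_r,\qquad W_r=G_{0,t,r}=T_0Q_r.$$

We begin with the usual contraction estimate of the hybrid steepest-descent method [12]. Expanding the square shows that $I-\mu F$ is $(1-\tau)$-Lipschitzian. So $I-s\mu F=(1-s)I+s(I-\mu F)$ is $(1-s\tau)$-Lipschitzian for $s\in[0,1]$. Since $\gamma\le\tau$, for every nonexpansive $W:H\to H$ and all $s,t\in[0,1]$,

$$s\gamma\big(tV+(1-t)S\big)+(I-s\mu F)W\quad\text{is }(1-cst)\text{-Lipschitzian}.\tag{3.1}$$

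This applies to $G_{s,t,r}$. With $s=1$ and $W=I$, it shows that $I-A_t$ is $(1-ct)$-Lipschitzian. In particular, $A=A_0$ is continuous and monotone.

Everything else that we need about $G_{s,t,r}$ is contained in one lemma.

**Lemma 3.1.** (a) *For $G=G_{s,t,r}$, $x\in H$ and $p\in\Omega$,*

$$\|Gx-p\|^2\le(1-cst)\|x-p\|^2+2s\langle A_tp,p-Gx\rangle.\tag{3.2}$$

(b) *There is a constant $M$, independent of $x$ and of all the parameters, such that*

$$\|G_{s,t,r}x-G_{s',t',r'}x\|\le M(1+\|x\|)\Big(|s-s'|+|st-s't'|+\frac{|r-r'|}r\Big).\tag{3.3}$$

*In particular,*

$$\|G_{s,t,r}x-W_rx\|\le2Ms(1+\|x\|).\tag{3.4}$$

(c) *$\mathrm{Fix}(W_r)=\Omega$. If there is $\bar k>0$ with $\|u-T_0u\|\ge\bar k\,d(u)$ for all $u\in C$, then*

$$d(x)\le K\|x-W_rx\|\qquad(x\in H,\ r>0),\qquad K=2(1+2/\bar k)^2.\tag{3.5}$$

*Proof.* (a) Since $Gp=p-sA_tp$, apply $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ to $a=Gx-Gp$ and $b=-sA_tp$, and use (3.1).

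(b) Let $u'=Q_{r'}x$, $w=T_sQ_rx$ and $w'=T_{s'}u'$. The difference to be estimated equals

$$\big[(I-s\mu F)w-(I-s\mu F)w'\big]+(s-s')(\gamma Sx-\mu Fw')+(st-s't')\gamma(Vx-Sx).$$

The bracket has norm at most $\|w-w'\|\le\|Q_rx-Q_{r'}x\|+\|T_su'-T_{s'}u'\|$, to which (2.3) and (2.5) apply. The vectors that occur in these bounds are $O(1+\|x\|)$, uniformly in the parameters. Indeed, all the $Q_r$ and $T_s$ are nonexpansive and fix $\Omega\ne\emptyset$ pointwise, while $S,V,F,\nabla f$ are Lipschitzian. This proves (3.3), and (3.4) is the case $s'=0$, $r'=r$.

(c) Let $u=Q_rx$ and $\varepsilon=\|x-W_rx\|$. For $p\in\Omega$ we have $\|W_rx-p\|\le\|u-p\|\le\|x-p\|$. Hence $\varepsilon\le2\|x-p\|$ and, by (2.2),

$$\|x-u\|^2\le\|x-p\|^2-\|W_rx-p\|^2\le2\varepsilon\|x-p\|.$$

Taking the infimum over $p$, we see that both $\|x-u\|$ and $\varepsilon$ are at most $\sqrt{2\varepsilon d(x)}$. If $\varepsilon=0$, then $x=u=T_0u$, so $x\in\Omega$. Conversely, $W_r$ fixes every point of $\Omega$. Under the additional hypothesis,

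$$d(x)\le\|x-u\|+\frac{\|u-T_0u\|}{\bar k}\le\|x-u\|+\frac{\|x-u\|+\varepsilon}{\bar k}\le\Big(1+\frac2{\bar k}\Big)\sqrt{2\varepsilon d(x)},$$

which gives (3.5). ■

The mapping $I-W_r$ is continuous and monotone, and $\Omega=\mathrm{VI}(H,I-W_r)$. By Lemma 2.3, first $\Omega$ and then $\Xi$ are closed and convex. Banach's contraction principle, applied to $P_\Omega(I-A_t)$ and $P_\Xi(I-B)$, now gives unique points $x_t$ and $x^*$ with

$$\mathrm{VI}(\Omega,A_t)=\{x_t\}\quad(0<t<1),\qquad\mathrm{VI}(\Xi,B)=\{x^*\}.$$

Because $x^*\in\Xi$, we have $\langle Ax^*,x^*-y\rangle\le\langle Ax^*,P_\Omega y-y\rangle\le\|Ax^*\|d(y)$ for every $y\in H$. Therefore

$$\langle A_tx^*,x^*-y\rangle\le t\langle Bx^*,x^*-y\rangle+\|Ax^*\|\,d(y).\tag{3.6}$$

For the implicit scheme, fix $r>0$. For $(s,t)\in(0,\frac12)\times(0,1)$, let $x_{s,t}$ be the unique fixed point of the contraction $G_{s,t,r}$:

$$x_{s,t}=s\gamma\big(tVx_{s,t}+(1-t)Sx_{s,t}\big)+(I-s\mu F)T_sQ_rx_{s,t}.\tag{3.7}$$

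**Theorem 3.1.** *Under the assumptions of Section 1, the following hold, with all limits taken in norm.*

(a) *For each $t\in(0,1)$, $x_{s,t}\to x_t\in\Omega$ as $s\to0$.*

(b) *As $t\to0$, $x_t$ tends to the unique solution $x^*$ of (1.1).*

(c) *For every null sequence $\{s_n\}\subset(0,\frac12)$ there is a null sequence $\{t_n\}\subset(0,1)$ with $x_{s_n,t_n}\to x^*$.*

*When $V=0$, the limit $x^*$ is the unique point of $\mathrm{VI}(\Xi,F)$.*

*Proof.* At the fixed point $x_{s,t}$, inequality (3.2) becomes

$$ct\|x_{s,t}-p\|^2\le2\langle A_tp,p-x_{s,t}\rangle\qquad\forall p\in\Omega.\tag{3.8}$$

(a) Fix $t$, let $s_n\to0$, and put $y_n=x_{s_n,t}$. This sequence is bounded by (3.8), so $(I-W_r)y_n\to0$ by (3.4). By monotonicity, for all $p\in H$,

$$\langle(I-W_r)p,y_n-p\rangle\le\langle(I-W_r)y_n,y_n-p\rangle\to0.$$

Lemma 2.3 with $(D,U,U')=(H,I-W_r,A_t)$ gives $\limsup\langle A_tx_t,x_t-y_n\rangle\le0$. Taking $p=x_t$ in (3.8), we conclude that $y_n\to x_t$.

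(b) Letting $s\to0$, we see that (3.8) holds with $x_t$ in place of $x_{s,t}$. For $p=x^*$, it combines with (3.6) and $d(x_t)=0$ to give

$$c\|x_t-x^*\|^2\le2\langle Bx^*,x^*-x_t\rangle.\tag{3.9}$$

Thus $\{x_t\}$ is bounded. For arbitrary $p\in\Omega$, it gives $\langle A_tp,x_t-p\rangle\le0$, and so $\limsup_{t\to0}\langle Ap,x_t-p\rangle\le0$. Apply Lemma 2.3 with $(D,U,U')=(\Omega,A,B)$ along any null sequence of values of $t$. The right side of (3.9) then has nonpositive upper limit, so $x_t\to x^*$.

(c) By (a), choose $n_2<n_3<\cdots$ such that $\|x_{s_n,1/k}-x_{1/k}\|\le1/k$ for $n\ge n_k$. Set $t_n=1/k$ for $n_k\le n<n_{k+1}$, and $t_n=\frac12$ for $n<n_2$. Then $x_{s_n,t_n}\to x^*$ by (b).

Finally, if $V=0$, then $B=\mu F$. ■

The explicit scheme starts from any $x_0\in H$. Given $s_n\in(0,\frac12)$, $t_n\in(0,1)$ and $r_n>0$, it is

$$x_{n+1}=s_n\gamma\big(t_nVx_n+(1-t_n)Sx_n\big)+(I-s_n\mu F)T_{s_n}Q_{r_n}x_n.\tag{3.10}$$

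**Theorem 3.2.** *In addition to the assumptions of Section 1, suppose that*

(i) *$s_n\to0$ and $t_n\to0$;*

(ii) *$\dfrac{r_n-r_{n-1}}{s_n^2t_n}\to0$, $\ \dfrac{s_nt_n-s_{n-1}t_{n-1}}{s_n^2t_n}\to0$ and $\ \dfrac{s_n-s_{n-1}}{s_n^2s_{n-1}t_n}\to0$;*

(iii) *$\sum s_nt_n=\infty$ and $\liminf r_n>0$;*

(iv) *for some $\bar k>0$, $\|u-P_C(I-\frac2L\nabla f)u\|\ge\bar k\,d(u,\Omega)$ for all $u\in C$;*

(v) *$s_n/t_n\to0$.*

*If the sequence (3.10) is bounded, then it converges in norm to the unique solution $x^*$ of (1.1). When $V=0$, the limit is the unique point of $\mathrm{VI}(\Xi,F)$.*

Conditions (i)–(iv) are those of [1]. Condition (v) is implied by the condition $s_n^{1/2}/t_n\to0$ imposed there.

*Proof.* Write $G_n=G_{s_n,t_n,r_n}$, so that $x_{n+1}=G_nx_n$. Put $\alpha_n=cs_nt_n$ and $e_n=\|x_{n+1}-x_n\|$.

**Step 1.** $e_n=o(s_n)$.

By (3.1), (3.3), (ii) and (iii),

$$\begin{aligned}e_n&\le\|G_nx_n-G_nx_{n-1}\|+\|G_nx_{n-1}-G_{n-1}x_{n-1}\|\\&\le(1-\alpha_n)e_{n-1}+(1+\|x_{n-1}\|)\,o(s_n\alpha_n).\end{aligned}\tag{3.11}$$

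The last limit in (ii) says that $|1/s_n-1/s_{n-1}|=o(\alpha_n)$. Since $\{x_n\}$ and $\{e_n\}$ are bounded, dividing (3.11) by $s_n$ gives

$$\frac{e_n}{s_n}\le(1-\alpha_n)\frac{e_{n-1}}{s_{n-1}}+o(\alpha_n).$$

Lemma 2.4 proves the claim.

**Step 2.** $d(x_{n+1})=o(t_n)$.

By (3.5) and (3.4),

$$d(x_{n+1})\le e_n+K\|x_n-W_{r_n}x_n\|\le(1+K)e_n+2KMs_n(1+\|x_n\|).\tag{3.12}$$

The right side is $O(s_n)$ by Step 1, and hence $o(t_n)$ by (v).

**Step 3.** $x_n\to x^*$.

For $p\in\Omega$, inequality (3.2) and Step 1 give

$$2\langle A_{t_n}p,x_{n+1}-p\rangle\le\frac{\|x_n-p\|^2-\|x_{n+1}-p\|^2}{s_n}=O\Big(\frac{e_n}{s_n}\Big)\to0.$$

Since $A_{t_n}p\to Ap$ and $d(x_{n+1})\to0$, Lemma 2.3 with $(D,U,U')=(\Omega,A,B)$ yields $\limsup\langle Bx^*,x^*-x_{n+1}\rangle\le0$. On the other hand, (3.2) with $p=x^*$ and (3.6) give

$$\|x_{n+1}-x^*\|^2\le(1-\alpha_n)\|x_n-x^*\|^2+\frac{2\alpha_n}c\Big[\langle Bx^*,x^*-x_{n+1}\rangle+\|Ax^*\|\frac{d(x_{n+1})}{t_n}\Big].\tag{3.13}$$

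By Step 2 the bracket has nonpositive upper limit, so $x_n\to x^*$ by Lemma 2.4. The case $V=0$ again follows from $B=\mu F$. ■

Both theorems of [1] are now proved. Their corollaries follow on taking $\mu=2$, $F=\frac12I$ and $\gamma=\tau=1$. Then $\Xi=\mathrm{VI}(\Omega,I-S)$, and if also $V=0$, the limit is the point of least norm in $\Xi$.

The following supplement was not used above.

**Proposition 3.1.** *Under the assumptions of Section 1 and conditions (i)–(v) of Theorem 3.2, the sequence (3.10) is always bounded.*

*Proof.* Inequalities (3.11)–(3.13) were derived without boundedness. Put $m_n=1+\max_{k\le n}\|x_k-x^*\|$. Then $m_{n-1}\le m_n$, $e_{n-1}\le2m_n$, and $1+\|x_k\|=O(m_n)$ uniformly for $k\le n$. Dividing (3.11) by $s_nm_n$ gives

$$\frac{e_n}{s_nm_n}\le(1-\alpha_n)\frac{e_{n-1}}{s_{n-1}m_{n-1}}+o(\alpha_n).$$

Thus $e_n=o(s_nm_n)$ by Lemma 2.4, and $d(x_{n+1})/t_n=o(m_n)$ by (3.12) and (v).

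Whenever $m_{n+1}>m_n$, we have $\|x_n-x^*\|\le\|x_{n+1}-x^*\|=m_{n+1}-1$. At these indices, (3.13) gives $(m_{n+1}-1)^2=O(m_{n+1})$. So $\{m_n\}$ is bounded. ■

**Remark 3.1.** Take $s_n=\frac12(n+2)^{-a}$, $t_n=(n+2)^{-b}$ and $r_n=1$. Conditions (i)–(iii) and (v) hold if $0<b<a$ and $2a+b<1$. The condition $s_n^{1/2}/t_n\to0$ would require $a>2b$.

## 4. Concluding Remarks

The closest earlier proofs are those of Ceng and Wen [1] and their predecessors [3, 4]. From them we keep the estimate of $\|x_{n+1}-x_n\|/s_n$ in Step 1 and the use of $P_\Omega$ in (3.6). Inequality (3.2) is of a type familiar from viscosity methods [13]. The passage of an error bound to a composition, as in Lemma 3.1(c), is known in the theory of linearly regular operators [14, 15]. Looking only at indices where a sequence increases, as in Proposition 3.1, is in the spirit of Maingé [16].

Three parts of the argument in [1] are no longer needed.

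1. In [1] the residuals of the resolvent and of the gradient projection are estimated along the implicit net, again along the iterates, and once more with rates. Here (3.4) and Lemma 3.1(c) replace all three analyses. They also give $d(x_{n+1})=O(s_n)$, which is why no square root appears in (v).

2. In [1] weak limits are identified by the demiclosedness principle, a passage to the limit in the equilibrium inequality, and Minty's lemma. The operator decomposition (3.32)–(3.35) of that paper is needed as well. Here Lemma 2.3 serves for all three limits, and at the middle level its hypothesis is read off from (3.2).

3. In [1] the implicit limits are extracted as cluster points and then shown to be unique. Here $x_t$ and $x^*$ are defined in advance and substituted into (3.2).

Beyond basic Hilbert space facts, we have quoted only the existence of the resolvent and the Baillon–Haddad theorem. Both are already used in [1] to set up the schemes.

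Later work such as [17] extends triple hierarchical schemes to other constraint sets. For one-parameter viscosity iterations, Sulaver [18] avoids variation conditions such as (ii) when the resolvent is followed by a strongly quasi-nonexpansive mapping. The mapping $T_0$ need not have that property, since $T_0=-I$ when $C=H$ and $f=\frac L2\|\cdot\|^2$.
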